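# Exploration without a Policy Cover: A Policy Gradient Objective with No Bad Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

When every episode starts from the same state, the expected return can be exponentially flat at very poor policies. The PC-PG algorithm of Agarwal, Henaff, Kakade and Sun avoids these plateaus by restarting from a growing ensemble of past policies. We ask whether a small change of objective can remove the plateaus instead, and show that it can. We add to the return an entropy term and the information gain of a batch of states drawn from the current policy. In any linear MDP, the new objective is uniformly within $\epsilon$ of the return. It also satisfies a gradient domination inequality with a polynomial constant, with no assumption on coverage or on the Fisher matrix. Projected REINFORCE on one parameter vector therefore finds a near-optimal policy from any initialization with polynomially many samples. It uses no ensemble, critic, natural gradient or past data. The result extends to kernels and to misspecification measured only along a comparator. Our policy mixes two softmax temperatures. A topological argument shows that with one temperature, no reward-independent regularizer gives such an inequality, even in dimension five.

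## 1 Introduction

Guarantees for policy gradient methods usually rest on *gradient domination*: suboptimality is at most a constant times the size of the gradient. The constant measures how well the start distribution covers the states of an optimal policy [1, 2, 3]. With a single start state it is unbounded, and the gradient can be exponentially small at a policy that earns almost nothing [2].

PC-PG [4] repairs the start distribution. It keeps every policy that it has learned, rolls in with their mixture (the policy cover), and runs natural policy gradient with a reward bonus. Its authors motivate the ensemble by catastrophic forgetting. In their experiments, a single policy trained with a novelty bonus commits to one branch of the environment and fails to return to the other. Other provable methods with function approximation likewise add machinery to gradient ascent, such as optimistic critics (Table 1).

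This leaves a basic question about the cover:

> *Is there one fixed objective, uniformly close to the return and computable from rollouts of the current policy alone, whose approximate stationary points are all near-optimal?*

If so, exploration requires only a local optimizer.

| Method | Update | Kept between updates | Coverage assumption |
|---|---|---|---|
| Tabular policy gradient [2, 5] | gradient | one policy | exploratory start |
| Parametric policy gradient [6] | gradient | one parameter vector | uniformly nonsingular Fisher matrix |
| PC-PG [4], COPOE [7] | natural gradient with a fitted critic | ensemble and covariance | none |
| Optimistic NPG [8] | mirror ascent with an optimistic critic | all past critics | none |
| This paper | gradient | one parameter vector | none |

*Table 1: Global guarantees for policy optimization.*

### 1.1 Our Contributions

**Linear MDPs.** We construct such an objective $F$. Let $H=1/(1-\gamma)$, and let $A$ be the number of actions.

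**Theorem 1 (informal).** *In a $d$-dimensional linear MDP, for every $\theta$ in a ball of polynomial radius,*
$$|F(\theta)-V^{\pi_\theta}|\le\epsilon\qquad\text{and}\qquad V^\star-V^{\pi_\theta}\le\epsilon+\mathrm{poly}(d,H,1/\epsilon)\,\|\nabla F(\theta)\|.$$
*After $\mathrm{poly}(d,H,\log A,1/\epsilon)$ episodes, every iterate of projected REINFORCE on $F$ is $\epsilon$-optimal in expectation.*

In an RKHS, an information gain replaces $d$. When there is no reward, a stationary point of $F$ is a policy cover consisting of one policy.

**Misspecification.** In an arbitrary MDP, the inequality acquires one more term: a transfer error averaged over the states of the comparator. So the local robustness that distinguishes PC-PG does not need the ensemble either.

**An obstruction for the ordinary softmax.** The choice of policy class matters.

**Theorem 2 (informal).** *For log-linear policies, with or without uniform mixing, every reward-independent regularizer fails on some linear MDP with three states and five features. It leaves a point that is more than $\epsilon$-suboptimal and stationary up to $e^{-\Omega(1/\epsilon)}$.*

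### 1.2 Related Work

**Plain policy gradient.** Known rates depend on a mismatch coefficient [2, 3, 5, 9] or on a lower bound for the Fisher matrix [6]. A recent relaxation of the latter [10] treats linear MDPs whose transitions are bounded above and below by a common measure. Tabular softmax policy gradient can need exponential time even with an exploratory start [11]. Mei et al. [12] proposed changing the softmax to shorten its plateaus. To our knowledge, Theorem 1 is the first polynomial guarantee for unpreconditioned policy gradient in linear MDPs without a coverage assumption.

**Policy optimization with exploration.** COPOE [7] improves the rate of PC-PG and keeps the cover. Other methods replace the cover with optimistic critics [8, 13, 14]. The closest are Optimistic NPG [8], which builds its bonus from fresh on-policy data, and the actor-critic of [14], which has an explicit log-linear actor. These methods have much better sample complexity than ours. They do not ascend a fixed objective, and their analyses do not describe stationary points.

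**Coverage objectives.** Concave functions of the occupancy measure, including log-determinants, are established exploration criteria [15, 16, 17]. Zhang et al. [18] prove global convergence of gradient ascent on such functions when the map from parameters to occupancies has a Lipschitz inverse. That constant can be exponential in hard exploration problems. Marginal gains of a submodular function serve as policy gradient rewards in [19]. Determinant and elliptical bonuses computed within a population, episode or batch are used in practice [20, 21, 22].

**Borrowed tools.** The division into known and unknown states comes from R-max [23], in the form used by PC-PG. Transfer error comes from [2, 4]. The reading of an entropy-regularized policy gradient as a regression step is from [24, 25].

## 2 Setting

The MDP has a countable state space, $A\ge2$ actions, transitions $P$, rewards $r\in[0,1]$, discount $\gamma$ and start state $s_0$. We write $V^\pi$ for the value of $\pi$ at $s_0$, and $V^\star=\sup_\pi V^\pi$. The normalized discounted occupancy of $\pi$ is $d^\pi$. An *episode* starts at $s_0$ and stops after each action with probability $1-\gamma$. Its expected length is $H$, and its last state-action pair has law $d^\pi$.

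The features $\phi(s,a)$ lie in the unit ball of a separable Hilbert space. As in [4, 26], the MDP is *linear* if two conditions hold:

- $r=\langle\vartheta,\phi\rangle$ for some $\vartheta$ with $\|\vartheta\|\le\omega$.
- For each bounded $f$, we have $Pf=\langle\mu_f,\phi\rangle$ for some $\mu_f$ with $\|\mu_f\|\le\xi\|f\|_\infty$.

**Reference actions.** Fix an action distribution $p_s$ at each state, and put
$$\psi(s,a)=\phi(s,a)-\mathbb E_{p_s}\phi(s,\cdot),\qquad C_s=\mathbb E_{p_s}[\psi\psi^\top].$$
Let $\kappa\ge1$ satisfy
$$\psi(s,a)\psi(s,a)^\top\preceq\kappa\,C_s\quad\text{for all }s,a.\tag{1}$$
The uniform distribution gives $\kappa=A$. In dimension $d$, a Kiefer–Wolfowitz design for the vectors $(\phi(s,a),1)$ gives $\kappa=d+1$. A design with $\kappa=2(d+1)$ can be computed from the features at $s$ in polynomial time [27].

**Information gain.** Let $\Sigma^\pi=\mathbb E_{s\sim d^\pi}C_s$, and define
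$$\Gamma(x)=\sup_\pi\log\det(I+x\Sigma^\pi).$$
This is the analogue of the maximum information gain in [4]. In dimension $d$, $\Gamma(x)\le d\log(1+x)$.

**Notation.** We write $\|v\|_M^2=\langle v,Mv\rangle$ and $\operatorname{osc}_af=\max_af-\min_af$. The symbol $\tilde O$ hides logarithmic factors.

## 3 The Information Gain Policy Gradient Algorithm

Fix an accuracy $\epsilon\in(0,1]$ and a radius $W\ge1$. Let $\Theta=\{\theta:\|\theta\|\le W\}$, and choose
$$\tau=\frac{\epsilon}{8H\log A},\qquad\zeta=\frac{\epsilon}{16HW},\qquad\lambda=\frac{\epsilon}{16\kappa W^2},\qquad m\ge\frac{8H^2}{\epsilon}\,\Gamma(m/\lambda).\tag{2}$$
We assume that such a positive integer $m$ exists, as it does whenever $\Gamma$ is sublinear. PC-PG places a condition of the same kind on the size of its cover. In dimension $d$, $m=\tilde O(dH^2/\epsilon)$ suffices.

**Policy.** At each step, the policy draws its action from a cold or a warm softmax of the same scores:
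$$\pi^1_\theta(a|s)\propto e^{\langle\theta,\phi(s,a)\rangle/\tau},\qquad\pi^2_\theta(a|s)\propto p_s(a)\,e^{\langle\theta,\phi(s,a)\rangle/W},\qquad\pi_\theta=(1-\zeta)\pi^1_\theta+\zeta\pi^2_\theta.$$
Set $(\zeta_1,\tau_1,p^1_s)=(1-\zeta,\tau,\mathrm{Unif})$ and $(\zeta_2,\tau_2,p^2_s)=(\zeta,W,p_s)$. Each component pays the usual entropy penalty at its own temperature:
$$\Omega_\theta(s)=\sum_{j=1}^2\zeta_j\tau_j\,\mathrm{KL}\big(\pi^j_\theta(\cdot|s)\,\|\,p^j_s\big).$$

**Objective.** The information gain of a batch of states is $\mathrm{IG}(s^{1:m})=\log\det\big(I+\lambda^{-1}\sum_iC_{s^i}\big)$. We maximize
$$F(\theta)=V^{\pi_\theta}-H\,\mathbb E\,\Omega_\theta(s^1)+\frac{2H^2}{m}\,\mathbb E\,\mathrm{IG}(s^{1:m}),\qquad s^1,\dots,s^m\ \text{i.i.d. from }d^{\pi_\theta}.\tag{3}$$
The regularizer $F-V^{\pi_\theta}$ depends neither on the reward nor on the history of training.

**Algorithm 1.** Start at any $\theta_0\in\Theta$. At iteration $t$, with $\theta=\theta_t$:

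1. Run $m$ episodes of $\pi_\theta$. Let $(s^i,a^i)$ be the last pair of episode $i$. Let $Z_i$ be the sum of $\nabla\log\pi_\theta(a|s)$ over that episode.
2. Give episode $i$ the bonus $\hat b_i=2H\big[\mathrm{IG}(s^{1:m})-\mathrm{IG}(s^{1:m}\text{ without }s^i)\big]$.
3. Form the REINFORCE [28] estimate
$$\hat g=\frac Hm\sum_{i=1}^m\Big[\big(r(s^i,a^i)+\hat b_i-\Omega_\theta(s^i)\big)Z_i-\nabla\Omega_\theta(s^i)\Big].$$
4. Average $n$ independent copies of $\hat g$ to get $\bar g$. Let $\theta_{t+1}$ be the projection of $\theta+\bar g/(2L)$ onto $\Theta$.

The constants used in the algorithm and the theorems are
$$\bar b=2H\kappa\log(1+1/\lambda),\qquad D=\frac{128\kappa mW^2}{\epsilon},\qquad L=\frac{24H^2(W+m\bar b)}{\tau^2},\qquad\sigma=\frac{4H^2(W+\bar b)}{\tau},$$
$$n=\Big\lceil\frac{512\,\sigma^2D^2W^2}{\epsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac{64LD^2W^2}{\epsilon}\log\frac{8H}{\epsilon}\Big\rceil.$$
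The first $T$ iterations use $Tnm=\mathrm{poly}(H,\kappa,W,m,\log A,1/\epsilon)$ episodes.

**Intuition.** The gradient of $F$ pulls the scores $\langle\theta,\phi\rangle$ toward the action values of the current policy, bonus included. The warm component makes this pull felt for every action. At a stationary point, the policy is therefore nearly greedy wherever its own batches provide coverage. Everywhere else, the bonus exceeds any achievable return. Hence the return plus the bonus is nearly $V^\star$ or more. But a policy collects little bonus against its own batches, so the return alone is nearly $V^\star$.

The finite batch is important in the proof. The population objective $\log\det(\lambda I+m\Sigma^\pi)$ gives bonuses of order $1/\lambda$. These inflate the action values, and the error in uncovered directions then fails to shrink with $\lambda$. The batch bonus is only of order $\log(1/\lambda)$.

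## 4 Theory and Examples

We measure stationarity on $\Theta$ by
$$G(\theta)=\max_{\theta'\in\Theta}\langle\nabla F(\theta),\theta'-\theta\rangle\le2W\|\nabla F(\theta)\|.$$

### 4.1 Linear MDPs

**Theorem 3.** *Suppose that the MDP is linear and $W\ge\omega+2\xi H\bar b$.*

*(a) Every $\theta\in\Theta$ satisfies $|F(\theta)-V^{\pi_\theta}|\le\epsilon/4$ and*
$$V^\star-V^{\pi_\theta}\le\tfrac34\epsilon+D\,G(\theta).$$

*(b) For every $\theta_0\in\Theta$ and every $t\ge T$, Algorithm 1 satisfies $\mathbb E\,V^{\pi_{\theta_t}}\ge V^\star-\epsilon$.*

Since $\bar b$ is logarithmic in $W$, we may take $W=\tilde O(\omega+\xi\kappa H^2)$. In dimension $d$, this gives $D=\tilde O(\kappa dH^2W^2/\epsilon^2)$. With $\kappa=O(d)$, the number of episodes is polynomial in $d,H,\omega,\xi,\log A$ and $1/\epsilon$.

**Remark (forgetting).** The bonus depends only on the current policy, so it returns to any region that the policy abandons. This is why part (b) holds from every initialization and at every late iterate. Suppose that the environment is replaced, without notice, by another linear MDP with the same features and bounds. Then the guarantee holds again $T$ iterations later.

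**Corollary 4 (a cover of size one).** *Under the assumptions of Theorem 3, let $r\equiv0$. For every $\theta\in\Theta$,*
$$\sup_\pi\ \Pr_{s\sim d^\pi}\big[C_s\not\preceq\lambda I+(m-1)\Sigma^{\pi_\theta}\big]\le\frac{\tfrac34\epsilon+D\,G(\theta)}{H}.$$
*If $\theta$ is drawn uniformly from $\theta_0,\dots,\theta_{2T-1}$, the right side has expectation at most $\epsilon/H$.*

### 4.2 Misspecified State Aggregation

Let $x(s)$ map states to a finite set $\mathcal X$. Take $\phi(s,a)$ to be the indicator vector of $(x(s),a)$, take $p_s$ uniform, and set $\kappa=A$. Let $\epsilon_{\rm mis}(x)$ be the supremum of $|r(s,a)-r(s',a)|$ and $\|P(\cdot|s,a)-P(\cdot|s',a)\|_1$ over actions $a$ and states $s,s'$ in cell $x$.

**Theorem 5.** *Let $W\ge2H\bar b\sqrt{|\mathcal X|A}$. For any policy $\pi^\star$, both parts of Theorem 3 hold with $V^\star$ replaced by*
$$V^{\pi^\star}-8AH^3\log(1+1/\lambda)\ \mathbb E_{s\sim d^{\pi^\star}}\epsilon_{\rm mis}(x(s)).$$

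Cells that $\pi^\star$ avoids may be arbitrarily wrong. The error term of PC-PG is smaller by a factor $\tilde O(A)$, and it also covers aggregation across actions. The new feature here is that the bound holds at every approximate stationary point of one objective.

### 4.3 General MDPs with Bounded Transfer Error

Both theorems follow from a statement that makes no assumption on the MDP. Define the expected bonus
$$b_\theta(s)=2H\,\mathbb E\big[\mathrm{IG}(s,s^{2:m})-\mathrm{IG}(s^{2:m})\big],\qquad s^2,\dots,s^m\ \text{i.i.d. from }d^{\pi_\theta}.$$
Let $U_\theta$ be the value function of $\pi_\theta$ for the reward $r+b_\theta-\Omega_\theta$, and let $Q_\theta=r+\gamma PU_\theta$. Choose any minimizer $w_\theta$ over $\Theta$ of the on-policy loss
$$\mathcal L_\theta(w)=\mathbb E_{s\sim d^{\pi_\theta}}\sum_{j=1}^2\frac{\zeta_j}{\tau_j}\operatorname{Var}_{a\sim\pi^j_\theta(\cdot|s)}\big(Q_\theta(s,a)-\langle w,\phi(s,a)\rangle\big).$$
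Its error at state $s$ is $e_\theta(s)=\operatorname{osc}_a\big(Q_\theta(s,a)-\langle w_\theta,\phi(s,a)\rangle\big)$. The algorithm never computes $w_\theta$.

**Theorem 6.** *Let $\pi^\star$ be any policy. Suppose that $\mathbb E_{s\sim d^{\pi^\star}}e_\theta(s)\le\epsilon_{\rm bias}$ for all $\theta\in\Theta$. Then both parts of Theorem 3 hold with $V^\star$ replaced by $V^{\pi^\star}-H\epsilon_{\rm bias}$.*

As in [4], the assumption concerns the best on-policy fit, evaluated on the comparator's states. The fitting distributions and bonuses differ, so we do not claim that either assumption implies the other.

### 4.4 One Temperature Is Not Enough

It is natural to try ordinary log-linear policies with a better bonus. The next theorem rules this out for every reward-independent correction to the gradient, even one designed with full knowledge of the transitions.

**Theorem 7.** *Let $\epsilon\le1/20$. There are linear MDPs $M_u$, for $u\in[-1,1]$, that differ only in their rewards. They have three states, three actions, $d=5$, $\gamma=1/2$, $\omega\le2$ and $\xi\le3$, and they have the following property.*

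*Let $\pi_\theta=(1-\zeta)\operatorname{softmax}(\langle\theta,\phi\rangle)+\zeta\,\mathrm{Unif}$ for any $\zeta\in[0,1]$. Let $\Theta\subset\mathbb R^5$ be any nonempty compact convex set, and let $h:\Theta\to\mathbb R^5$ be any continuous map. Then some $u$ and $\theta\in\Theta$ satisfy*
$$V_u^\star-V_u^{\pi_\theta}>\epsilon\qquad\text{and}\qquad\max_{\theta'\in\Theta}\big\langle\nabla V_u^{\pi_\theta}+h(\theta),\,\theta'-\theta\big\rangle\le2\operatorname{diam}(\Theta)\,e^{-1/(9\epsilon)}.$$

Take $h$ to be the gradient of a regularizer. The inequality of Theorem 3(a) would then force $D\operatorname{diam}(\Theta)\ge\frac\epsilon8e^{1/(9\epsilon)}$.

In these MDPs, every policy gives every state constant occupancy. A tabular softmax with a log barrier therefore has no such points [2]. The obstruction comes from sharing parameters between states.

## 5 Discussion

The ensemble in PC-PG can be replaced by a small, history-free change to the objective. Any optimizer that makes $G$ small then explores.

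We have not improved sample complexity. Our bound scales as $\tilde O(\epsilon^{-17})$ in finite dimension, against $\tilde O(\epsilon^{-11})$ for PC-PG and $\tilde O(\epsilon^{-2})$ for optimistic methods. Much of the loss comes from a generic analysis of stochastic gradient ascent, since $D$ itself scales as $\tilde O(\epsilon^{-2})$.

Theorem 7 concerns first-order stationarity, and its bad point may be a saddle. Whether some regularizer makes all second-order stationary points of log-linear policies good remains open.

## A Analysis of the Objective

Fix $\theta\in\Theta$. By (2), we have $\tau\le1\le W$ and $\bar b\ge5$. Define
$$J(s)=\sum_j\frac{\zeta_j}{\tau_j}\operatorname{Cov}_{\pi^j_\theta(\cdot|s)}(\phi),\qquad J=\mathbb E_{s\sim d^{\pi_\theta}}J(s),$$
$$\Lambda=\lambda I+(m-1)\Sigma^{\pi_\theta},\qquad z(s)=\operatorname{tr}(C_s\Lambda^{-1}),\qquad\delta=\tau\log A+2\zeta W=\frac{\epsilon}{4H}.$$
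The definition of $z$ gives $C_s\preceq z(s)\Lambda$.

### A.1 The Policy and the Bonus

**Lemma 8.** *At every state,*

*(a) $0\le\Omega_\theta(s)\le\delta$;*

*(b) $\mathbb E_{a\sim\pi_\theta}\langle\theta,\phi(s,a)\rangle-\Omega_\theta(s)\ge\max_a\langle\theta,\phi(s,a)\rangle-\delta$;*

*(c) $J(s)\succeq\frac{\zeta}{8W}C_s$.*

*Proof.* The warm logits lie in $[-1,1]$, so $e^{-2}p_s\le\pi^2_\theta\le e^2p_s$. The two divergences in $\Omega_\theta$ are therefore at most $\log A$ and $2$. This proves (a).

The same bound gives $\operatorname{Var}_{\pi_\theta^2}(f)=\min_c\mathbb E_{\pi_\theta^2}(f-c)^2\ge e^{-2}\operatorname{Var}_{p_s}(f)$ for all $f$. This proves (c).

For (b), use the identity
$$\mathbb E_{\pi^j_\theta}\langle\theta,\phi\rangle-\tau_j\mathrm{KL}(\pi^j_\theta\|p^j_s)=\tau_j\log\mathbb E_{p^j_s}e^{\langle\theta,\phi\rangle/\tau_j}.\tag{4}$$
For $j=1$, the right side is at least $\max_a\langle\theta,\phi\rangle-\tau\log A$. For $j=2$, it is at least $-W\ge\max_a\langle\theta,\phi\rangle-2W$. Average these bounds with weights $\zeta_j$. ∎

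**Lemma 9.** *(a) Adding one state to a batch increases $2H\cdot\mathrm{IG}$ by an amount in $[0,\bar b]$.*

*(b) $b_\theta(s)\ge2H\log(1+z(s))$ for every $s$.*

*(c) $U_\theta(s_0)\le F(\theta)$ and $|F(\theta)-V^{\pi_\theta}|\le\epsilon/4$.*

*Proof.* Let $X=\lambda I+\sum_iC_{s^i}$, summed over the batch. Adding $s$ increases $\mathrm{IG}$ by
$$\ell(s,X)=\log\det\big(I+X^{-1/2}C_sX^{-1/2}\big)=\int_0^1\operatorname{tr}\big(C_s(X+tC_s)^{-1}\big)\,dt.$$
The function $\langle v,X^{-1}v\rangle=\sup_y\{2\langle v,y\rangle-\langle y,Xy\rangle\}$ is convex and nonincreasing in $X$. By the integral formula, so is $\ell(s,X)$.

(a) By (1), $\operatorname{rank}C_s=\mathbb E_{p_s}\langle\psi,C_s^+\psi\rangle\le\kappa$, where $C_s^+$ is the pseudoinverse. Also $\|C_s\|\le1$. Hence
$$0\le\ell(s,X)\le\ell(s,\lambda I)\le\kappa\log(1+1/\lambda).$$

(b) For a random batch of $m-1$ states, $\mathbb EX=\Lambda$. Jensen's inequality and $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$ give
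$$\mathbb E\,\ell(s,X)\ge\ell(s,\Lambda)\ge\log(1+z(s)).$$

(c) Let $g_k=\mathbb E\,\mathrm{IG}(s^{1:k})$. Since $\ell$ is nonincreasing in $X$, the increments $g_k-g_{k-1}$ are nonincreasing. So $g_m-g_{m-1}\le g_m/m$. Concavity of $\log\det$ gives $g_m\le\Gamma(m/\lambda)$. By (2),
$$H\,\mathbb E_{d^{\pi_\theta}}b_\theta=2H^2(g_m-g_{m-1})\le\frac{2H^2}{m}g_m\le\frac\epsilon4.$$
Now compare (3) with $U_\theta(s_0)=V^{\pi_\theta}+H\,\mathbb E_{d^{\pi_\theta}}(b_\theta-\Omega_\theta)$, and use $0\le H\Omega_\theta\le\epsilon/4$. ∎

### A.2 The Gradient

**Lemma 10.** *We have $\mathbb E\hat g=\nabla F(\theta)=-\frac H2\nabla_w\mathcal L_\theta(w)\big|_{w=\theta}$. Moreover,*
$$G(\theta)\ge H\|w_\theta-\theta\|_J^2.$$

*Proof.* Differentiation under the expectations is justified in the proof of Lemma 12. Since $\mathrm{IG}$ is symmetric, the last term of (3) has gradient
$$2H^2\sum_s\nabla d^{\pi_\theta}(s)\,\mathbb E\,\mathrm{IG}(s,s^{2:m})=H\sum_s\nabla d^{\pi_\theta}(s)\,b_\theta(s).$$
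The equality uses $\sum_s\nabla d^{\pi_\theta}(s)=0$. So $\nabla F$ is the policy gradient for the frozen reward $r+b_\theta-\Omega_\theta$, minus $H\,\mathbb E\nabla\Omega_\theta$. Given episode $i$, the mean of $\hat b_i$ is $b_\theta(s^i)$. The likelihood ratio formula now shows that $\hat g$ is unbiased.

Apply the policy gradient theorem. Terms that depend only on the state drop out, which leaves
$$\nabla F=H\,\mathbb E_{s\sim d^{\pi_\theta}}\Big[\sum_a\nabla\pi_\theta(a|s)\,Q_\theta(s,a)-\nabla\Omega_\theta(s)\Big].$$
We have $\nabla\pi^j_\theta=\pi^j_\theta\,(\phi-\mathbb E_{\pi_\theta^j}\phi)/\tau_j$. Differentiating (4) gives $\nabla\Omega_\theta(s)=J(s)\theta$. Therefore
$$\nabla F=H\,\mathbb E_s\sum_j\frac{\zeta_j}{\tau_j}\operatorname{Cov}_{\pi^j_\theta}\big(\phi,\ Q_\theta-\langle\theta,\phi\rangle\big)=-\frac H2\nabla\mathcal L_\theta(\theta).$$
The loss $\mathcal L_\theta$ is quadratic with Hessian $2J$, so
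$$G(\theta)\ge\langle\nabla F,w_\theta-\theta\rangle=\frac H2\langle\nabla\mathcal L_\theta(w_\theta),\theta-w_\theta\rangle+H\|w_\theta-\theta\|_J^2.$$
The first term on the right is nonnegative because $w_\theta$ minimizes $\mathcal L_\theta$ over $\Theta$. ∎

### A.3 Gradient Domination

**Lemma 11.** *Let $\pi$ be any policy. Let $\nu$ be the first time $t$ with $z(s_t)>1$, or $\infty$ if there is none. Then*
$$\mathbb E^\pi\Big[\sum_{t<\nu}\gamma^tr(s_t,a_t)+\gamma^\nu H\Big]\le F(\theta)+\frac\epsilon2+D\,G(\theta)+H\,\mathbb E_{s\sim d^\pi}e_\theta(s).$$

*Proof.* Let $\Delta=w_\theta-\theta$. We bound $U_\theta$ from below at each state.

*Unknown states, $z(s)>1$.* Rewards and bonuses are nonnegative, and $\Omega_\theta\le\delta$. Lemma 9(b) gives
$$U_\theta(s)\ge b_\theta(s)-H\delta\ge2H\log2-\tfrac14\ge H.\tag{5}$$

*Known states, $z(s)\le1$.* Here Lemma 9(b) gives $b_\theta(s)\ge Hz(s)$. By (1) and $C_s\preceq z(s)\Lambda$,
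$$\operatorname{osc}_a\langle\Delta,\phi(s,a)\rangle\le2\max_a|\langle\Delta,\psi(s,a)\rangle|\le2\sqrt{\kappa z(s)}\,\|\Delta\|_\Lambda\le b_\theta(s)+\frac\kappa H\|\Delta\|_\Lambda^2.$$
Start from $U_\theta=b_\theta-\Omega_\theta+\mathbb E_{\pi_\theta}Q_\theta$ and apply Lemma 8(b). For every action $a$,
$$\begin{aligned}U_\theta(s)&\ge b_\theta(s)-\delta+Q_\theta(s,a)-\operatorname{osc}_{a'}\big(Q_\theta(s,a')-\langle\theta,\phi(s,a')\rangle\big)\\&\ge r(s,a)+\gamma PU_\theta(s,a)-\delta-\frac\kappa H\|\Delta\|_\Lambda^2-e_\theta(s).\end{aligned}\tag{6}$$

Unroll (6) along $\pi$ until time $\nu$, and then apply (5). Since $U_\theta$ is bounded, the left side of the lemma is at most
$$U_\theta(s_0)+H\delta+\kappa\|\Delta\|_\Lambda^2+H\,\mathbb E_{d^\pi}e_\theta.$$
By $\|\Delta\|\le2W$, Lemma 8(c), (2) and Lemma 10,
$$\kappa\|\Delta\|_\Lambda^2\le4\kappa\lambda W^2+\frac{8\kappa mW}{\zeta}\|\Delta\|_J^2=\frac\epsilon4+DH\|\Delta\|_J^2\le\frac\epsilon4+D\,G(\theta).$$
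Finally, $H\delta=\epsilon/4$, and $U_\theta(s_0)\le F(\theta)$ by Lemma 9(c). ∎

## B Analysis of Algorithm 1 (Theorem 6)

**Lemma 12.** *On $\Theta$, we have $\|\nabla^2F\|\le L$ and $\mathbb E\|\hat g\|^2\le\sigma^2$.*

*Proof.* Primes denote derivatives along a unit vector $v$. Each softmax component satisfies $|\pi'|\le2\pi/\tau$ and $|\pi''|\le4\pi/\tau^2$, and hence so does the mixture. It follows that
$$\|\nabla\log\pi_\theta\|\le2/\tau,\qquad|(\log\pi_\theta)''|\le8/\tau^2.$$

Let $q$ be the probability of a given outcome of $k$ episodes with $N$ actions in total. Then $|q'|\le(2N/\tau)q$ and $|q''|\le(2N/\tau)^2q$. The law of $N$ has geometric tails and does not depend on $\theta$. We may therefore differentiate bounded expectations twice, term by term.

Given the episode lengths, the scores $\nabla\log\pi_\theta(a|s)$ are martingale differences. Also $\mathbb EN=kH$. Hence
$$\mathbb E\|\nabla\log q\|^2\le\frac{4kH}{\tau^2},\qquad\mathbb E\Big|\frac{q''}{q}\Big|\le\mathbb E\big((\log q)'\big)^2+\mathbb E\big|(\log q)''\big|\le\frac{12kH}{\tau^2}.$$

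Next, $\|\nabla\Omega_\theta\|=\|J(s)\theta\|\le W/\tau$. Writing $\tilde\phi_j=\phi-\mathbb E_{\pi_\theta^j}\phi$,
$$|\Omega_\theta''|=\Big|\langle v,J(s)v\rangle+\sum_j\frac{\zeta_j}{\tau_j^2}\,\mathbb E_{\pi_\theta^j}\big[\langle v,\tilde\phi_j\rangle^2\langle\theta,\tilde\phi_j\rangle\big]\Big|\le\frac1\tau+\frac{2W}{\tau^2}\le\frac{3W}{\tau^2}.$$

Write $F/H=\mathbb E[r-\Omega_\theta]+\mathbb E[2H\,\mathrm{IG}/m]$. The first expectation is over one episode, and $|r-\Omega_\theta|\le1$. The second is over $m$ episodes, and its integrand lies in $[0,\bar b]$ by Lemma 9(a). The product rule gives
$$\frac{|F''|}{H}\le\frac{12H+4HW+3W+12mH\bar b}{\tau^2}\le\frac LH.$$

Each bracket in the definition of $\hat g$ has $L^2$ norm at most $(1+\bar b)\,2\sqrt H/\tau+W/\tau\le\sigma/H$. The triangle inequality gives the second claim. ∎

**Proof of Theorem 6.** Let $Y=V^{\pi^\star}-H\epsilon_{\rm bias}-\epsilon/2$. With $\pi=\pi^\star$, the left side of Lemma 11 is at least $V^{\pi^\star}$. Therefore
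$$Y-F(\theta)\le D\,G(\theta)\quad\text{for all }\theta\in\Theta.\tag{7}$$
Together with Lemma 9(c), this proves part (a).

For part (b), condition on $\theta=\theta_t$ and write $\theta^+=\theta_{t+1}$. The point $\theta^+$ maximizes $\langle\bar g,y-\theta\rangle-L\|y-\theta\|^2$ over $y\in\Theta$. By smoothness and Young's inequality, for every $y\in\Theta$,
$$\begin{aligned}F(\theta^+)-F(\theta)&\ge\langle\bar g,\theta^+-\theta\rangle-L\|\theta^+-\theta\|^2-\frac{\|\bar g-\nabla F(\theta)\|^2}{2L}\\&\ge\langle\bar g,y-\theta\rangle-L\|y-\theta\|^2-\frac{\|\bar g-\nabla F(\theta)\|^2}{2L}.\end{aligned}$$
Let $\theta'$ attain the maximum in $G(\theta)$. Take $y=\theta+\alpha(\theta'-\theta)$ with $\alpha=\epsilon/(64LDW^2)\le1$. This point does not depend on $\bar g$. By Lemmas 10 and 12 and the choice of $n$,
$$\mathbb E F(\theta^+)-F(\theta)\ge\alpha G(\theta)-4L\alpha^2W^2-\frac{\sigma^2}{2Ln}\ge\frac\alpha D\Big(D\,G(\theta)-\frac\epsilon8\Big).\tag{8}$$

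Let $\rho_t=Y-\mathbb EF(\theta_t)$, so that $\rho_0\le H$. Combining (7) and (8),
$$\rho_{t+1}\le\Big(1-\frac\alpha D\Big)\rho_t+\frac\alpha D\cdot\frac\epsilon8.$$
Hence $\rho_t\le He^{-\alpha t/D}+\epsilon/8$, which is at most $\epsilon/4$ for $t\ge T$. By Lemma 9(c),
$$\mathbb EV^{\pi_{\theta_t}}\ge Y-\frac\epsilon2=V^{\pi^\star}-H\epsilon_{\rm bias}-\epsilon.\qquad∎$$

## C Linear MDPs and State Aggregation

Lemmas 8(a) and 9(a) give
$$1+\|U_\theta\|_\infty\le1+H(1+\bar b)\le2H\bar b.\tag{9}$$

**Proof of Theorem 3.** In a linear MDP, $Q_\theta=\langle w,\phi\rangle$ with $w=\vartheta+\gamma\mu_{U_\theta}$. By (9), $\|w\|\le\omega+2\xi H\bar b\le W$. Since $\mathcal L_\theta(w)=0$, we may take $w_\theta=w$, and then $e_\theta\equiv0$. Apply Theorem 6 with $\epsilon_{\rm bias}=0$. ∎

**Proof of Corollary 4.** The event $C_s\not\preceq\Lambda$ implies $z(s)>1$. Moreover,
$$\Pr_{s\sim d^\pi}[z(s)>1]\le(1-\gamma)\,\mathbb E^\pi\sum_{t\ge\nu}\gamma^t=\mathbb E^\pi\gamma^\nu.$$
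When $r\equiv0$, we have $|F|\le\epsilon/4$. Lemma 11 with $e_\theta\equiv0$ then gives the first claim.

For the second claim, sum (8) over $t<2T$ and use $2T\ge4D/\alpha$:
$$\frac1{2T}\sum_{t<2T}\mathbb E[D\,G(\theta_t)]\le\frac{D}{2T\alpha}\cdot\frac\epsilon2+\frac\epsilon8\le\frac\epsilon4.\qquad∎$$

**Proof of Theorem 5.** The distributions $\pi^j_\theta(\cdot|s)$ depend on $s$ only through $x(s)$. On each cell $x$, the loss $\mathcal L_\theta$ is therefore the expectation of one fixed positive semidefinite quadratic form in $Q_\theta(s,\cdot)-w(x,\cdot)$. It is minimized by
$$w_\theta(x,a)=\mathbb E_{s\sim d^{\pi_\theta}}[Q_\theta(s,a)\mid x(s)=x].$$
On a cell of probability zero, use the action values of any member. By (9), $\|w_\theta\|\le2H\bar b\sqrt{|\mathcal X|A}\le W$.

For $s,s'$ in the same cell $x$, (9) also gives $|Q_\theta(s,a)-Q_\theta(s',a)|\le2H\bar b\,\epsilon_{\rm mis}(x)$. Hence $e_\theta(s)\le4H\bar b\,\epsilon_{\rm mis}(x(s))$. Apply Theorem 6, and note that $4H^2\bar b=8AH^3\log(1+1/\lambda)$. ∎

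## D Proof of Theorem 7

We use Browder's theorem [29]. If $\Theta\subset\mathbb R^k$ is nonempty, compact and convex, and $f:[-1,1]\times\Theta\to\Theta$ is continuous, then $\{(u,\theta):f(u,\theta)=\theta\}$ contains a connected set that meets both $u=-1$ and $u=1$.

**Construction.** Every action moves the agent along $s_0\to s_1\to s_2\to s_2$. Let $\phi(s_i,a)=(\mathbf e_i,\varphi(s_i,a))/\sqrt2$, where $\mathbf e_0,\mathbf e_1,\mathbf e_2$ is the standard basis of $\mathbb R^3$ and $\varphi=(\varphi_1,\varphi_2)$ is as follows.

| | action 1 | action 2 | action 3 |
|---|---|---|---|
| $s_0$ | $(12\epsilon,0)$ | $(0,0)$ | $(0,0)$ |
| $s_1$ | $(1,0)$ | $(0,1)$ | $(0,-1)$ |
| $s_2$ | $(0,0)$ | $(0,0)$ | $(0,0)$ |

The reward is $r_u=\frac12+\frac14\varphi_1+\frac u2\varphi_2\in[0,1]$. This is a linear MDP with
$$\vartheta=\sqrt2\,\big(\tfrac12,\tfrac12,\tfrac12,\tfrac14,\tfrac u2\big),\qquad\mu_f=\sqrt2\,\big(f(s_1),f(s_2),f(s_2),0,0\big),$$
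so $\omega\le2$ and $\xi\le3$. Put $(x,y)=(\theta_4,\theta_5)/\sqrt2$. Up to a constant at each state, the logits are $x\varphi_1+y\varphi_2$.

**Near-optimal parameters.** Suppose that $\pi_\theta$ is $\epsilon$-optimal in $M_u$.

At $s_0$, action 1 is better than the others by $3\epsilon$, so $\pi_\theta(1|s_0)\ge2/3$. Its softmax probability is then also at least $2/3$. This means $e^{12\epsilon x}\ge4$, and hence
$$x\ge1/(9\epsilon).\tag{10}$$

If $u=1$, action 2 is better than the others at $s_1$ by at least $1/4$. After discounting, $\pi_\theta(2|s_1)\ge1-8\epsilon>1/2$, which forces $y>0$. By symmetry, $u=-1$ forces $y<0$.

**Continuation.** Let $f(u,\theta)$ be the projection of $\theta+\nabla V_u^{\pi_\theta}+h(\theta)$ onto $\Theta$. Its fixed points are exactly the pairs $(u,\theta)$ at which the maximum in Theorem 7 is zero. If one of them is not $\epsilon$-optimal, we are done.

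Otherwise, $y$ takes both signs on the connected set given by Browder's theorem. So there is a fixed point $(u_0,\theta)$ with $y=0$, and it satisfies (10). Because $y=0$, the policy $\pi_\theta$ is not $\epsilon$-optimal in $M_1$.

It remains to show that $\theta$ is almost stationary in $M_1$. As functions of the parameter,
$$V_1^{\pi_\theta}-V_{u_0}^{\pi_\theta}=\frac{1-u_0}{4}\big(\pi_\theta(2|s_1)-\pi_\theta(3|s_1)\big).$$
At $y=0$, the softmax probabilities of actions 2 and 3 at $s_1$ are at most $e^{-x}$. The gradient of each has norm at most $2e^{-x}$. Therefore
$$\|\nabla V_1^{\pi_\theta}-\nabla V_{u_0}^{\pi_\theta}\|\le2e^{-x}\le2e^{-1/(9\epsilon)}.$$
The maximum in Theorem 7 is zero at $(u_0,\theta)$. At $(1,\theta)$ it is therefore at most $2\operatorname{diam}(\Theta)\,e^{-1/(9\epsilon)}$. ∎
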